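\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\LARGE\bf Exploring the Pareto Front at the Optimal Rate\\ in Multi-Objective Multi-Agent Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A team of $n$ agents with convex objectives selects a Pareto optimal point by assigning priorities to those objectives. Blondin and Hale bounded the limiting error of a distributed gradient method for one priority vector, with a constant that grows exponentially in $n$ and diverges as any priority tends to zero. We give an update law whose limiting error is at most $2\alpha L^2$ for every priority vector in a prescribed convex set, where $\alpha$ is the step size and $L$ bounds the gradients. To reach accuracy $\varepsilon$, it needs on the order of $\sqrt N/\varepsilon^2$ iterations, where $N$ is the $\varepsilon$-covering number of the set. We prove a lower bound of the same order for all first-order algorithms, including randomized ones. In particular, the best possible error over the whole Pareto Front after $k$ iterations is $k^{-2/(n+3)}$, up to factors polynomial in $n$, on every connected graph. The same rate holds when priorities change arbitrarily in real time.
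\end{abstract}

\section{INTRODUCTION}

Most work on multi-agent optimization asks a network to minimize the sum of its agents' objectives \cite{Ned09,Duc12}. For Lipschitz convex objectives, this problem has optimal algorithms \cite{Sca18,Lan20}, and the effect of the network on the basic gradient method has been studied closely \cite{Ols22,Col22}. These results concern one fixed weighting of the objectives.

However, a team may not know in advance which trade-off it wants. Blondin and Hale \cite{Blo20,Blo21} therefore proposed exploring the Pareto Front through priorities. Their agents average their priority vectors while taking gradient steps. Write $f_w=\sum_jw_jf_j$, and let $f_w^*$ be its minimum. The main theorem of \cite{Blo20} states that the running average $\hat x^i(k)$ of agent $i$ satisfies
\begin{equation}
\limsup_{k\to\infty}f_{\overline w}(\hat x^i(k))\le f^*_{\overline w}+\frac{C_2}{2\eta}\,\alpha L^2. \label{old}
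\end{equation}
Here $\overline w$ is the average initial priority vector, $\eta$ is the smallest initial priority, and $C_2/(2\eta)\ge\eta^{-(2n-1)}$. Each run thus yields one point of the front, and the guarantee is lost near the edges of the front. Priorities that change in real time are left as future work in \cite{Blo20}.

In this paper, we strengthen \eqref{old} from one priority vector to a whole convex set $\W$ of them, and we determine what this costs. There are three main results.
\begin{itemize}
\item One run of a new update law gives \eqref{old} for all $w\in\W$, with $C_2/(2\eta)$ replaced by $2$. Priorities may be zero (Theorem~\ref{thm:perf}).
\item The optimal number of iterations scales as $\sqrt N/\varepsilon^2$, whereas one run for each point of an $\varepsilon$-grid of $\W$ takes $N/\varepsilon^2$ (Theorem~\ref{thm:main}). For balanced priorities and small $\varepsilon$, the optimal number is $n$ times smaller, on any connected graph (Corollary~\ref{cor:bal}).
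\item Arbitrarily changing priorities can be tracked with error of order $k^{-2/(n+3)}$, and this exponent is optimal (Corollary~\ref{cor:front}).
\end{itemize}
A change of update law is unavoidable. For the law of \cite{Blo20}, we show that the best constant in \eqref{old} has worst-case order $D/\eta^2$, where $D$ is the diameter of the graph (Theorem~\ref{thm:old}).

The closest work on approximating an entire front is centralized. Sandwich and path-following methods for two objectives \cite{Rot92,Gie12}, and outer approximation for $n$ objectives \cite{Ara24}, use $O(\varepsilon^{-(n-1)/2})$ scalar subproblems. This exponent goes back to the approximation of convex bodies by polytopes \cite{Dud74,Bro75}, and our placement of subproblems adapts that idea. Those results count subproblems, and do not decide whether gradients computed for one subproblem can pay for others. Our bounds count gradient evaluations, and show that in the worst case such reuse cannot improve the exponent. To our knowledge, they are the first matching bounds of this kind. For changing objectives, the usual dynamic regret bounds need the total variation to be sublinear \cite{Bes15,Sha18}. Treating the priorities as side information on a grid, as in \cite{Haz07}, avoids this but gives the slower rate $k^{-1/(n+1)}$.

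Section~\ref{sec:graph} describes the network, and Section~\ref{sec:model} gives the problem and the update laws. Section~\ref{sec:prior} analyzes the priority update, and Section~\ref{sec:grad} proves the performance bound. Section~\ref{sec:opt} proves its optimality, and Section~\ref{sec:concl} concludes.

\section{GRAPH MODEL AND AGENT INTERACTIONS}
\label{sec:graph}

The agents $[n]=\{1,\dots,n\}$, $n\ge2$, are the vertices of a fixed, connected, undirected graph $G$ of diameter $D$. We write $j\sim l$ for neighbors. In one \emph{iteration}, each agent $j$ may query $f_j$ and $\nabla f_j$ at one point, and then send a message to its neighbors. By relaying, any answer reaches all agents within $D$ iterations.

An \emph{algorithm} is any rule of this kind. It may be randomized, and its memory, computation and message length are not restricted. The norm $\|\cdot\|$ is Euclidean.

\section{MULTI-AGENT OPTIMIZATION MODEL}
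\label{sec:model}

This section states the problem, examines the update law of \cite{Blo20}, and then defines ours.

\subsection{Problem Formulation}

Let $\Delta_n=\{w\in\R^n:w\ge0,\ \sum_jw_j=1\}$. Fix a nonempty compact convex set $\W\subseteq\Delta_n$ of affine dimension $r$. The choice $\W=\Delta_n$ asks for the whole front and needs no information about anyone's priorities.

\begin{assumption}\label{as:f}
Each $f_j:\R^m\to\R$ is convex and continuously differentiable, with $\|\nabla f_j\|\le L$. \hfill$\triangle$
\end{assumption}

\begin{assumption}\label{as:R}
For each $w\in\W$, the function $f_w$ has a global minimizer in $X=\{x:\|x\|\le R\}$. \hfill$\triangle$
\end{assumption}

\begin{problem}\label{prob}
Given $\W,L,R,D$ and $\varepsilon>0$, provide each agent $i$ with a map $w\mapsto x^i(w)$, to be evaluated without further queries or messages, such that
\[
\E f_w(x^i(w))-f_w^*\le\varepsilon LR\quad\text{for all }w\in\W.\tag*{$\diamond$}
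\]
\end{problem}

Let $K(\varepsilon)$ be the least number of iterations in which, for every $m$, some algorithm solves Problem~\ref{prob} for all functions satisfying both assumptions. Our bounds use three quantities:
\begin{itemize}
\item $N(\varepsilon)$, the least number of $\ell_1$-balls of radius $\varepsilon$ that cover $\W$;
\item $\nu=\max_{w\in\W}\|w\|^2$, which lies in $[1/n,1]$;
\item $s$, the least size of a set $S\subseteq[n]$ such that $\sum_{j\in S}w_j\ge1/2$ for some $w\in\W$.
\end{itemize}
We write $A\lesssim B$ if $A\le(r+2)^{C(r+1)}B$ for an absolute constant $C$, and $A\asymp B$ if also $B\lesssim A$. For given $r$, the hidden factor is independent of $n$, $m$, $G$, $\varepsilon$ and the shape of $\W$.

\subsection{The Original Update Law}

In \cite{Blo20}, agent $i$ starts from $w^i(0)\in\Delta_n$ with entries at least $\eta>0$. A linear consensus update drives $w^i(k)$ geometrically to the average $\overline w$, while
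\begin{equation}
\begin{split}
x^i(k+1)={}&x^i(k)+\sum_{j\sim i}w^i_j(k)\big(x^j(k)-x^i(k)\big)\\
&-\alpha\nabla f_i(x^i(k)).
\end{split}\label{oldlaw}
\end{equation}
The output is $\hat x^i(k)=\frac1k\sum_{h=1}^kx^i(h)$. The next result shows how far \eqref{old} can be improved without changing this law. Its proof views the averaging term as a quadratic penalty, as in \cite{Yua16}.

\begin{theorem}\label{thm:old}
Under Assumption~\ref{as:f}, the law \eqref{oldlaw} satisfies, for all $i$ and all $z\in\R^m$,
\[
\limsup_{k\to\infty}f_{\overline w}(\hat x^i(k))\le f_{\overline w}(z)+\Big(2+\frac{D}{4\eta^2}\Big)\alpha L^2.
\]
Conversely, if $D\ge3$ and $(D-1)\eta\le1/2$, there is an instance in which one agent's error is at least $(D-2)\alpha L^2/(256\eta^2)$ for all $k$.
\end{theorem}

\begin{proof}
On stacked vectors, use $\ip{x}{y}_*=\sum_j\overline w_j\ip{x^j}{y^j}$, and identify $z$ with $(z,\dots,z)$. The operator $(Qx)^j=\sum_{l\sim j}\overline w_l(x^j-x^l)$ is self-adjoint. Summing over unordered edges,
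\[
\mathcal E(x):=\ip{x}{Qx}_*=\sum_{j\sim l}\overline w_j\overline w_l\|x^j-x^l\|^2\le\|x\|_*^2,
\]
because the same sum over all pairs is a variance.

Write $x=x(k)$, $x^+=x(k+1)$, and let $d$ stack the gradients. Then $v:=x^+-x=-Qx-\alpha d+e$. Row stochasticity gives $x(k)=O(k)$, so $e$ decays geometrically. Below, $\epsilon_k$ denotes absolutely summable terms arising from $e$.

Taking the inner product with $v$ gives
\[
\|v\|_*^2-\tfrac12\mathcal E(v)=\tfrac12\mathcal E(x)-\tfrac12\mathcal E(x^+)-\alpha\ip{d}{v}_*+\epsilon_k.
\]
Since $-\alpha\ip{d}{v}_*\le\alpha^2L^2+\|v\|_*^2/4$, it follows that
\[
\tfrac12\|v\|_*^2\le\mathcal E(x)-\mathcal E(x^+)+2\alpha^2L^2+\epsilon_k.
\]
Taking the inner product with $x-z$ instead gives
\begin{multline*}
\alpha\ip{d}{x-z}_*+\mathcal E(x)\\
=\tfrac12\|x-z\|_*^2-\tfrac12\|x^+-z\|_*^2+\tfrac12\|v\|_*^2+\epsilon_k.
\end{multline*}
By telescoping, the time averages of $\ip{d}{x-z}_*+\mathcal E(x)/\alpha$ have limit superior at most $2\alpha L^2$. The Cauchy--Schwarz inequality along a shortest path gives $\|x^i-x^j\|\le\sqrt{D\mathcal E(x)}/\eta$. Therefore
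\begin{align*}
f_{\overline w}(x^i)-f_{\overline w}(z)&\le\ip{d}{x-z}_*+L\sqrt{D\mathcal E(x)}/\eta\\
&\le\ip{d}{x-z}_*+\frac{\mathcal E(x)}\alpha+\frac{\alpha L^2D}{4\eta^2}.
\end{align*}
Averaging over time and using convexity proves the first claim.

For the converse, take $m=1$ and a path with vertices $0,\dots,D$. Every agent gives priority $\eta$ to each interior vertex and $\omega=(1-(D-1)\eta)/2\ge1/4$ to each end. Define the initial states by
\[
x^j-x^{j+1}=\frac{\alpha\omega L}{2\overline w_j\overline w_{j+1}},\qquad x^0=-x^D=:a.
\]
Then $a\ge\alpha\omega L(D-2)/(4\eta^2)$. Let $H(x)=x^2/(2a)$ for $|x|\le a$, and $H(x)=|x|-a/2$ otherwise. Set $f_0=\frac L4(H-3x)$, $f_D=\frac L4(H+3x)$, and $f_j=0$ elsewhere. Since $f_0'(a)=-L/2$ and $f_D'(-a)=L/2$, the state is a fixed point of \eqref{oldlaw}. Finally, $f_{\overline w}=\omega LH/2$, so agent $0$ has error $\omega La/4$.
\end{proof}

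\subsection{Proposed Update Law}

We first choose coordinates on $\W$. If $r=0$, then throughout the paper these coordinates and their updates are omitted, and empty products equal one.

\begin{lemma}\label{lem:coord}
There are a convex body $\Theta\subset\R^r$, an affine bijection $w(\theta)=w^\circ+U\theta$ from $\Theta$ onto $\W$, and numbers $\delta_1,\dots,\delta_r>0$ such that
\begin{gather}
\{\|\theta\|\le1\}\subseteq\Theta\subseteq\{\|\theta\|\le r\},\label{round}\\
\frac1r\sum_a\delta_a^2\theta_a^2\le\|U\theta\|_1^2\le\sum_a\delta_a^2\theta_a^2\quad(\theta\in\R^r).\label{norm}
\end{gather}
The columns $u_a$ of $U$ satisfy $\|u_a\|_1\le\min\{2,\delta_a\}$ and $\|u_a\|^2\le2\nu$. Also, $\delta_a\le2\sqrt r$.
\end{lemma}

\begin{proof}
John's theorem \cite{Joh48} states that a convex body in $\R^r$ lies between an ellipsoid and its concentric dilation by $r$, or by $\sqrt r$ if the body is symmetric. Applying it to $\W$ gives \eqref{round}. Applying it to $\{\theta:\|U\theta\|_1\le1\}$ and rotating to the axes of that ellipsoid gives \eqref{norm}, and preserves \eqref{round}. By \eqref{round}, each $u_a$ is a difference of two nonnegative vectors in $\W$. This and \eqref{norm} give the remaining claims.
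\end{proof}

In the rest of this section and in Section~\ref{sec:prior}, we measure $x$ in units of $R$ and $f_j$ in units of $LR$. Then $L=R=1$, and the step size $\alpha$ becomes
\[
\lambda=\alpha L/R.
\]
Each agent uses its first iteration to subtract $f_j(0)$ from $f_j$. Hence $F(x):=(f_1(x),\dots,f_n(x))\in[-1,1]^n$ on $X$.

For each $a\in[r]$, split $[-r-1,r+1]$ into $\lceil(r+1)\sqrt{r\delta_a/\lambda}\,\rceil$ equal intervals. Let $\mathcal P\subset\R^r$ be the product of the sets of midpoints, and let $M=|\mathcal P|$. We call its elements \emph{anchors}, and set
\[
h_p(\theta)=\tfrac12\sum_a\delta_a(\theta_a-p_a)^2,\qquad p\in\mathcal P.
\]
For each anchor, all agents store the same decision vector $x_p(t)$ and priority vector $w_p(t)=w(\theta_p(t))$. Initially, $x_p(0)=0$ and $\theta_p(0)$ minimizes $h_p$ on $\Theta$.

Fix an integer $b$ with $\nu M\le b\le M$. \emph{Round} $t$ lasts $b+D$ iterations. Each agent $j$ independently picks a uniformly random set of $b$ anchors, queries $f_j$ at their decision vectors, and relays the answers to everyone. Let $\xi_{pj}(t)=M/b$ if agent $j$ picked $p$, and $\xi_{pj}(t)=0$ otherwise. All agents then form
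\begin{align*}
d_p(t)&=\textstyle\sum_j\xi_{pj}(t)\,[w_p(t)]_j\,\nabla f_j(x_p(t)),\\
q_p(t)&=U^\top\big(\xi_{pj}(t)f_j(x_p(t))\big)_{j\in[n]}.
\end{align*}
With $\beta=\lambda/(6r)$, they update
\begin{align}
\theta_p(t+1)&=\underset{\theta\in\Theta}{\operatorname{argmax}}\Big\{\ip{q_p(t)}{\theta}-h_p(\theta)\nonumber\\
&\hspace{7em}-\tfrac1{2\beta}\|\theta-\theta_p(t)\|^2\Big\},\label{thetaup}\\
x_p(t+1)&=\operatorname{proj}_X\big(x_p(t)-\lambda d_p(t)\big).\label{xup}
\end{align}
This is a stochastic descent--ascent method \cite{Nem09} for the saddle function $f_{w(\theta)}(x)-h_p(\theta)$. The choice $b=M$ makes it deterministic.

After $T$ rounds, let $\hat x_p=\frac1T\sum_{t<T}x_p(t)$. In $M+D$ further iterations, the agents evaluate and share all the vectors $F(\hat x_p)$. Given $w$, agent $i$ returns a point $x^i_T(w)$ that minimizes $f_w$ over $\{\hat x_p:p\in\mathcal P\}$. The total number of iterations is
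\begin{equation}
k=1+T(b+D)+M+D.\label{count}
\end{equation}
The evaluation can be repeated after later rounds without disturbing the updates.

This law uses more resources than \eqref{oldlaw}. It needs function values and the constants $L,R,D$. Each agent stores $O(M)$ vectors, and a link carries up to $n$ gradients per iteration.

\section{ANALYSIS OF THE ANCHORS AND THE PRIORITY UPDATE}
\label{sec:prior}

We show that there are few anchors, that some anchor suits each priority vector, and that \eqref{thetaup} has small regret.

\subsection{Number of anchors}

Define $\Gamma(\varepsilon)=\prod_a\max\{1,\delta_a/\varepsilon\}$. Multiplying $\varepsilon$ by $c\ge1$ changes $\Gamma$ by a factor of at most $c^r$.

\begin{lemma}\label{lem:count}
We have $N(\varepsilon)\asymp\Gamma(\varepsilon)$ and $M\lesssim\sqrt{N(\lambda)}$.
\end{lemma}

\begin{proof}
Split side $a$ of $[-r,r]^r$ into $\lceil2r^2\delta_a/\varepsilon\rceil$ equal parts. By \eqref{norm}, each resulting box has an image of $\ell_1$-diameter at most $\varepsilon$. Thus $N(\varepsilon)\le(3r^2)^r\Gamma(\varepsilon)$.

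Next, take the grid in $[0,r^{-1/2}]^r\subseteq\Theta$ with spacings $3\sqrt r\,\varepsilon/\delta_a$. It has at least $(3r)^{-r}\Gamma(\varepsilon)$ points, whose images are at least $3\varepsilon$ apart. Thus $N(\varepsilon)\ge(3r)^{-r}\Gamma(\varepsilon)$.

Finally, $M\le(2(r+1)\sqrt r)^r\sqrt{\Gamma(\lambda)}$ by construction.
\end{proof}

\subsection{Approximation by anchors}

The error caused by a misplaced anchor is quadratic in the displacement, which is why a square root of $N$ anchors suffices. The proof indexes a solution by the sum of a point and a scaled gradient, a device due to Minty \cite{Min62}.

\begin{lemma}\label{lem:anchor}
For each $\theta\in\Theta$ and $z\in X$, there is $p\in\mathcal P$ such that, for all $\theta'\in\Theta$,
\[
\ip{w(\theta')-w(\theta)}{F(z)}+h_p(\theta)-h_p(\theta')\le\lambda/2.
\]
\end{lemma}

\begin{proof}
Let $\zeta_a=\ip{u_a}{F(z)}$. Lemma~\ref{lem:coord} gives $|\zeta_a|\le\delta_a$, so $|\theta_a-\zeta_a/\delta_a|\le r+1$. We can therefore choose $p$ so that $e_a:=p_a-\theta_a+\zeta_a/\delta_a$ satisfies $\delta_ae_a^2\le\lambda/r$ for every $a$. With $v=\theta'-\theta$, the left side equals
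\[
\sum_a\delta_a\big(e_av_a-\tfrac12v_a^2\big)\le\tfrac12\sum_a\delta_ae_a^2\le\lambda/2.
\]
\end{proof}

\subsection{Regret of the priority update}

For a fixed anchor $p$, we abbreviate $x_t=x_p(t)$, and similarly $\theta_t$, $w_t$, $d_t$ and $q_t$. Let $\E_t$ denote expectation given the rounds before $t$. Under $\E_t$, the variables $\xi_{pj}(t)$, $j\in[n]$, are independent, with mean $1$ and variance at most $M/b\le1/\nu$.

\begin{lemma}\label{lem:regret}
For each $p\in\mathcal P$ and $w=w(\theta)\in\W$,
\begin{multline*}
\E\sum_{t<T}\Big[\ip{w-w_t}{F(x_t)}+h_p(\theta_t)-h_p(\theta)\Big]\\
\le\frac{12r^3}{\lambda}+\frac{\lambda T}2.
\end{multline*}
\end{lemma}

\begin{proof}
The objective in \eqref{thetaup} is $1/\beta$-strongly concave. Compare its values at $\theta$ and $\theta_{t+1}$, and apply Young's inequality to $\ip{q_t}{\theta_{t+1}-\theta_t}$. This gives
\begin{multline*}
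\ip{q_t}{\theta-\theta_t}+h_p(\theta_{t+1})-h_p(\theta)\\
\le\frac{\|\theta-\theta_t\|^2-\|\theta-\theta_{t+1}\|^2}{2\beta}+\frac\beta2\|q_t\|^2.
\end{multline*}
We have $\E_tq_t=U^\top F(x_t)$, and Lemma~\ref{lem:coord} gives
\[
\E_t\|q_t\|^2\le\sum_a\big(\|u_a\|_1^2+\|u_a\|^2/\nu\big)\le6r.
\]
Sum over $t$, using $h_p(\theta_0)\le h_p(\theta_T)$ and $\|\theta-\theta_0\|\le2r$. The resulting bound is $2r^2/\beta+3r\beta T$, which is the one claimed.
\end{proof}

\section{GRADIENT CONVERGENCE}
\label{sec:grad}

We now combine these lemmas with the gradient step. The result is stated in the original units.

\begin{theorem}\label{thm:perf}
Under Assumption~\ref{as:f}, for every agent $i$, every $w\in\W$, every $z\in X$ and every $T\ge1$,
\begin{equation}
\E f_w(x^i_T(w))\le f_w(z)+2\alpha L^2+\frac{(1+24r^3)R^2}{2\alpha T}.\label{perf}
\end{equation}
If Assumption~\ref{as:R} also holds and $b=M$, then
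\[
\limsup_{T\to\infty}\ \sup_{w\in\W}\big[f_w(x^i_T(w))-f_w^*\big]\le2\alpha L^2.
\]
\end{theorem}

\begin{proof}
Work in the normalized units, and write $w=w(\theta)$. Take the anchor $p$ that Lemma~\ref{lem:anchor} gives for $(\theta,z)$. This anchor is not random. We have $\E_td_t=\nabla f_{w_t}(x_t)$ and $\E_t\|d_t\|^2\le1+\|w_t\|^2/\nu\le2$. Since projection is nonexpansive, \eqref{xup} gives
\[
\|x_{t+1}-z\|^2\le\|x_t-z\|^2-2\lambda\ip{d_t}{x_t-z}+\lambda^2\|d_t\|^2.
\]
Summing and using convexity, we obtain
\begin{equation}
\E\sum_{t<T}\ip{w_t}{F(x_t)-F(z)}\le\frac1{2\lambda}+\lambda T.\label{xreg}
\end{equation}
Now decompose
\begin{align*}
f_w(x_t)-f_w(z)={}&\ip{w_t}{F(x_t)-F(z)}\\
&+\ip{w-w_t}{F(x_t)}+h_p(\theta_t)-h_p(\theta)\\
&+\ip{w_t-w}{F(z)}+h_p(\theta)-h_p(\theta_t).
\end{align*}
The three lines are bounded by \eqref{xreg}, Lemma~\ref{lem:regret} and Lemma~\ref{lem:anchor}, respectively. By convexity of $f_w$,
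\[
\E f_w(\hat x_p)-f_w(z)\le2\lambda+\frac{1+24r^3}{2\lambda T}.
\]
The selection rule gives $f_w(x^i_T(w))\le f_w(\hat x_p)$, and restoring units gives \eqref{perf}. For $b=M$ nothing is random, so the second claim follows.
\end{proof}

To compare with \eqref{old}, take $\W=\Delta_n$ and $b=M$, and let $X$ contain a minimizer of $f_{\overline w}$. Run the priority averaging of \cite{Blo20} alongside our law, and let agent $i$ use the point $x^i_T(w^i(k))$. Replacing $w^i(k)$ by $\overline w$ changes $f_w(x)-f_w(z)$ by at most $2LR\|w^i(k)-\overline w\|_1$ for $x,z\in X$, and this tends to zero. Thus \eqref{old} holds with $2$ in place of $C_2/(2\eta)$, and the same run serves every choice of initial priorities.

\section{OPTIMALITY OF THE CONVERGENCE RATE}
\label{sec:opt}

\subsection{A lower bound for all algorithms}

We hide about $\sqrt N$ independent hard problems in one instance, so that each is visible only near its own point of the front. Each hidden problem is the classical maximum of linear functions \cite{Nem83}, placed in a random frame as in \cite{Woo16}.

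\begin{lemma}\label{lem:lower}
If $0<\varepsilon\le1/400$, then $K(\varepsilon)\gtrsim\sqrt{N(\varepsilon)}/(s\varepsilon^2)$.
\end{lemma}

\begin{proof}
By scaling, it suffices to treat $L=4$ and $R=3$. Set
\[
J=\lfloor(400\varepsilon)^{-2}\rfloor,\qquad\gamma=J^{-1/2},\qquad\tau=\frac{\gamma}{8J}.
\]
Then $400\varepsilon\le\gamma\le\min\{1,600\varepsilon\}$.

\emph{i) Test priorities.} Let $\mathcal C$ be the grid in $[0,r^{-1/2}]^r$ that starts at the origin and has spacings $\sqrt{4r\gamma/\delta_a}$. By Lemma~\ref{lem:count},
\begin{equation}
|\mathcal C|\ge(2r)^{-r}\sqrt{\Gamma(\gamma)}\gtrsim\sqrt{N(\varepsilon)}.\label{Csize}
\end{equation}
Choose $S$ with $|S|=s$ and $w'\in\W$ with $\sum_{j\in S}w'_j\ge1/2$. For $c\in\mathcal C$, let $w^c=(w'+w(c))/2\in\W$. Then $\sigma_c:=\sum_{j\in S}w^c_j\ge1/4$.

By \eqref{norm}, each functional $U\theta\mapsto\delta_a\theta_a/r$ has norm at most $r^{-1/2}$ with respect to $\ell_1$. Extend these $r$ functionals to $\R^n$ by the Hahn--Banach theorem. This gives vectors $g_j\in\R^r$ with $\|g_j\|\le1$ and
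\[
\textstyle\sum_j(U\theta)_jg_j=(\delta_a\theta_a/r)_{a\in[r]}.
\]
For $y\in\R^r$, define
\[
\kappa_c=\frac1{4r}\sum_a\delta_ac_a^2,\qquad
\ell_c(y)=-\Big\langle\sum_jw^c_jg_j,\,y\Big\rangle-\kappa_c.
\]
Each $\ell_c$ is $1$-Lipschitz, and $0\le\kappa_c\le1/2$. For $c'\ne c$, expanding gives
\begin{equation}
\ell_c(-c)-\ell_{c'}(-c)=\frac1{4r}\sum_a\delta_a(c_a-c'_a)^2\ge\gamma.\label{margin}
\end{equation}

Let $\mathcal C(y)=\{c:\ell_c(y)\ge\max_{c'}\ell_{c'}(y)-16\gamma\}$. As a function of the integer indices of $c$, the value $\ell_c(y)$ is a sum of one-variable quadratics with leading coefficient $-\gamma$. Moving one index $h$ steps from a maximizer loses at least $\gamma h(h-1)$. Membership in $\mathcal C(y)$ thus requires $h\le4$ for every index, so
\begin{equation}
|\mathcal C(y)|\le9^r.\label{few}
\end{equation}

\emph{ii) Objectives.} Let $(e_{c,t})$, for $c\in\mathcal C$ and $t\in[J]$, be a uniformly random orthonormal family in $\R^{m'}$. Write $x=(y,v)\in\R^r\times\R^{m'}$, and set
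\[
\psi_j(x)=\ip{g_j}{y}+\max_{c,t}\Big[\ell_c(y)+\mathbf 1_{j\in S}\big(\ip{e_{c,t}}{v}-t\tau\big)\Big].
\]
Every affine piece of $\psi_j$ has slope of norm at most $3$ and intercept in $[-1,0]$. Let $f_j$ be the convolution of
\begin{equation}
\max\{\psi_j(x),\ 4\|x\|-11\}\label{raw}
\end{equation}
with a smooth symmetric probability density supported in the ball of radius $\tau/4$.

Then $f_j$ is smooth, convex and $4$-Lipschitz, and it exceeds \eqref{raw} by an amount in $[0,\tau]$. For every $w$, we have $f_w(0)\le1$, while $f_w(x)>1$ when $\|x\|>3$. Both assumptions therefore hold.

The point $x_c=(-c,-\gamma\sum_te_{c,t})$ has norm at most $\sqrt2$. Hence \eqref{raw} equals $\psi_j$ there, because $4\sqrt2-11<-1-3\sqrt2$. By \eqref{margin},
\begin{equation}
f^*_{w^c}\le f_{w^c}(x_c)\le-\kappa_c-\sigma_c\gamma+\tau.\label{opt}
\end{equation}
On the other hand, keeping only the piece $(c,J)$ gives, for every $x$,
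\begin{equation}
f_{w^c}(x)\ge-\kappa_c+\sigma_c\big(\ip{e_{c,J}}{v}-\gamma/8\big).\label{any}
\end{equation}

\emph{iii) A simulated run.} Fix an algorithm that uses $K$ iterations, where
\begin{equation}
9^rsK\le|\mathcal C|J/2.\label{budget}
\end{equation}
Only the objectives of agents in $S$ depend on the random family. List their at most $sK$ queries in order of time, breaking ties by agent.

At a query $(y,v)$, \emph{disclose} for each $c\in\mathcal C(y)$ the first undisclosed vector among $e_{c,1},\dots,e_{c,J}$, if there is one. Then answer the query using the function obtained by deleting all undisclosed pieces from \eqref{raw} before smoothing. At the end, fix an agent and record its outputs for all the priorities $w^c$.

In this simulation, each query and each output depends only on the algorithm's random seed and on previously disclosed vectors. Given these, an undisclosed vector is uniform on the unit sphere of a subspace of dimension at least $m'-|\mathcal C|J$.

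Call the run \emph{good} if $|\ip{e}{v}|\le\tau/4$ whenever $(y,v)$ is a listed query or recorded output of norm at most $12$ and $e$ is undisclosed at the time that point is chosen. By Chebyshev's inequality and a union bound, the run fails to be good with probability at most
\[
\frac{(sK+|\mathcal C|)\,|\mathcal C|J\cdot144}{(\tau/4)^2\,(m'-|\mathcal C|J)}.
\]
Choose $m'$ so that this is at most $1/25$. The choice does not depend on the algorithm.

\emph{iv) A good simulation is the real run.} It suffices to show that, at each listed query $x=(y,v)$, the deleted pieces do not affect \eqref{raw} at any $x'=(y',v')$ within distance $\tau/4$.

If $\|x\|>12$, then $4\|x'\|-11\ge3\|x'\|$, which dominates all affine pieces. Suppose $\|x\|\le12$. Every vector $e$ undisclosed before the query satisfies $|\ip{e}{v'}|\le\tau/2$. For $c\in\mathcal C(y)$, the offsets $-t\tau$ therefore make the newly disclosed piece dominate all later pieces with the same $c$.

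For $c\notin\mathcal C(y)$, the bracket in $\psi_j$ of an undisclosed piece is at most $\ell_c(y)$ at $x'$, and hence below $\max_{c'}\ell_{c'}(y)-16\gamma$. But for every $c'$, averaging over $t$ gives
\[
\max_t\ip{e_{c',t}}{v'}\ge-\gamma\|v'\|\ge-13\gamma.
\]
The largest bracket at $x'$ is thus at least $\max_{c'}\ell_{c'}(y)-14\gamma$, so the piece is inactive. By induction over the queries, the two runs coincide.

\emph{v) The error.} By \eqref{few} and \eqref{budget}, the vector $e_{c,J}$ stays undisclosed for at least half of the $c\in\mathcal C$. Consider such a $c$ in a good run. If the output for $w^c$ has norm above $12$, its error exceeds $1$. Otherwise, \eqref{opt} and \eqref{any} bound its error from below by
\[
\frac14\Big(\gamma-\frac\gamma8-\frac\tau4\Big)-\tau\ge\frac{11\gamma}{128}>\frac\gamma{12}.
\]
Errors are always nonnegative. The error of the real run, averaged over the family, the seed and a uniform $c$, is therefore at least
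\begin{equation}
\frac{24}{25}\cdot\frac12\cdot\frac\gamma{12}\ge16\varepsilon>\varepsilon LR.\label{avg}
\end{equation}
Some fixed family and some $c$ thus violate the requirement of Problem~\ref{prob}. It follows that $K(\varepsilon)>|\mathcal C|J/(2\cdot9^rs)$, and \eqref{Csize} completes the proof.
\end{proof}

\subsection{The cost of exploring the Pareto Front}

We can now state the main result.

\begin{theorem}\label{thm:main}
For every connected graph, every nonempty compact convex $\W\subseteq\Delta_n$ and every $0<\varepsilon\le1/400$, with $N=N(\varepsilon)$,
\[
\frac{\sqrt N}{s\,\varepsilon^2}\ \lesssim\ K(\varepsilon)\ \lesssim\ \frac{\nu\sqrt N+D}{\varepsilon^2}+\sqrt N.
\]
The upper bound holds for all $\varepsilon\le1$. With $\nu$ replaced by $1$, it is achieved by a deterministic algorithm.
\end{theorem}

\begin{proof}
The lower bound is Lemma~\ref{lem:lower}. For the upper bound, take $\lambda=\varepsilon/3$ and $T=\lceil(1+24r^3)/(2\lambda^2)\rceil$. The error in \eqref{perf} is then at most $\varepsilon LR$, and Lemma~\ref{lem:count} gives $M\lesssim\sqrt N$. Substitute $b=\lceil\nu M\rceil$, or $b=M$, into \eqref{count}.
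\end{proof}

Since $s,D\le n$ and $\nu\le1$, the theorem gives $K(\varepsilon)=\Theta(\sqrt N/\varepsilon^2)$ with constants that depend only on $n$, uniformly over all graphs and all sets $\W$. For balanced priorities, it also determines the dependence on $n$.

\begin{corollary}\label{cor:bal}
Suppose $w_j\le2/n$ for all $j$ and all $w\in\W$. If $\varepsilon\le\min\{1/400,n^{-1/2}\}$ and $\sqrt{N(\varepsilon)}\ge nD$, then
\[
K(\varepsilon)\asymp\frac{\sqrt{N(\varepsilon)}}{n\,\varepsilon^2}.
\]
\end{corollary}

\begin{proof}
Use $\nu\le2/n$ and $s\le n$ in Theorem~\ref{thm:main}. The hypotheses absorb the terms $D/\varepsilon^2$ and $\sqrt N$.
\end{proof}

When $r\ge1$, both conditions hold for all small $\varepsilon$. A team of $n$ agents then gains a factor of $n$, even if its graph is a path.

\subsection{The whole front and changing priorities}

Suppose that, at the start of iteration $k$, agent $i$ receives an arbitrary priority vector $w^i(k)\in\Delta_n$ and must name a decision. Its \emph{tracking error} is the suboptimality of that decision for $f_{w^i(k)}$. The priorities need not agree across agents or converge.

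\begin{corollary}\label{cor:front}
Let $\W=\Delta_n$, and let both assumptions hold. There is an absolute constant $C$ with the following properties on every connected graph.

\emph{a)} A deterministic algorithm gives each agent, after every number $k\ge1$ of iterations, a map $x^i(\cdot)$ with
\[
\sup_{w\in\Delta_n}\big[f_w(x^i(w))-f_w^*\big]\le n^CLR\,k^{-2/(n+3)}.
\]
This also bounds the next tracking error, for every priority sequence.

\emph{b)} For every $k\ge1$ and sufficiently large $m$, every algorithm has expected error at least $n^{-C}LR\,k^{-2/(n+3)}$ after $k$ iterations, for some instance and some $w$. For some instance and priority sequence, the same lower bound holds for its expected average tracking error over the first $k$ iterations.
\end{corollary}

\begin{proof}
Here $r=n-1$ and $s=\nu=1$. Within its affine hull, $\Delta_n$ lies between $\ell_1$-balls of radii $1/n$ and $2$. Comparing volumes gives $N(\varepsilon)\asymp\varepsilon^{-(n-1)}$ for $\varepsilon\le1$. Both bounds in Theorem~\ref{thm:main} are therefore within a factor $n^{O(n)}$ of $\varepsilon^{-(n+3)/2}$.

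For a), run the deterministic law with $\varepsilon=1/2,1/4,\dots$, and always use the last completed map. Until the first is complete, use $x=0$, whose error is at most $LR$. The bounds on the lengths of the runs grow geometrically, so accuracy $\varepsilon\le1$ is available after $n^{O(n)}\varepsilon^{-(n+3)/2}$ iterations. Solving for $\varepsilon$ proves a).

For b), take $\varepsilon=n^{-C}k^{-2/(n+3)}$, with $C$ large enough that $\varepsilon\le1/400$ and \eqref{budget} holds for $K=k$. The first claim follows from \eqref{avg}. For the second, draw the priorities independently and uniformly from $\{w^c\}$. At each of the first $k$ iterations, earlier priorities can be treated as part of the random seed, so \eqref{avg} applies to the current decision. Average over these iterations, and then fix the orthonormal family and the priority sequence.
\end{proof}

For example, with two objectives the optimal rate is $k^{-2/5}$, compared with $k^{-1/3}$ for separate runs on a uniform grid of priorities. With twenty objectives, the two rates are $k^{-2/23}$ and $k^{-1/21}$.

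\section{CONCLUSIONS}
\label{sec:concl}

We extended the performance bound of \cite{Blo20} from one priority vector to any convex set of them, with a limiting error that is independent of the priorities and the network. The original update law cannot have this property. The number of iterations needed by the new law scales with the square root of the covering number of the set, and no first-order algorithm can improve this scaling. This settles the optimal rate for exploring the whole Pareto Front and for tracking arbitrarily changing priorities.

Three questions remain open. The factors hidden in $\lesssim$ are not claimed to be sharp in $r$. For general $\W$, the leading terms in Theorem~\ref{thm:main} differ by the factor $\nu s\le n$. Finally, the term $D/\varepsilon^2$ is of lower order as $\varepsilon\to0$ when $r\ge1$, but for a single priority vector the methods of \cite{Sca18,Lan20} need only order $1/\varepsilon$ communication rounds. It would be useful to obtain both guarantees from one update law.

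\end{document}
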